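# SECOND-ORDER NORMAL VECTORS TO A LIFTED EPIGRAPH AND THE NUMBER OF HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

Let a finite convex function $f$ on $\mathbb R^n$ be the minimum of a closed convex function $F$ over $m$ hidden variables, $1\le m\le n+1$. We show that, at almost every point, the second-order subdifferential of $F$ at a minimiser, if it exists, gives the correct curvature of $f$ on a subspace of dimension at least $n-m+1$, and that this bound is attained. We also prove that exactly $n+1$ hidden variables are needed to obtain every strongly convex $f$ with Lipschitz gradient from a convex $F$ of class $C^2$.

## 1. Mathematical Background

In what follows $f:\mathbb R^n\to\mathbb R$ is a finite convex function, and $\Gamma_0(\mathbb R^d)$ is the class of lower-semicontinuous proper convex functions on $\mathbb R^d$. Seeger [11] showed that the curvature of $f$ can be read from the second-order normal vectors to its epigraph. Our aim is to determine how much of this remains true when $\operatorname{epi}f$ is given as the projection of an epigraph in a larger space.

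Recall that $\varphi_t$ *epi-converges* to $\varphi$ as $t\to0^+$ if, for every $t_i\to0^+$ and every $w$, one has $\liminf\varphi_{t_i}(w_i)\ge\varphi(w)$ for all sequences $w_i\to w$, and $\limsup\varphi_{t_i}(w_i)\le\varphi(w)$ for at least one.

**Definition 1.1.** Let $F\in\Gamma_0(\mathbb R^d)$ and $v\in\partial F(p)$. One says that $F$ is *twice epi-differentiable* at $p$ relative to $v$ if the quotients
$$\delta_t^2F[p,v;w]:=2t^{-2}\{F(p+tw)-F(p)-t\langle v,w\rangle\}$$
have an epigraphical limit $F''[p,v;\cdot]$. The *second-order subdifferential* is then
$$\partial^2F[p,v]:=\{z:\langle z,w\rangle\le F''[p,v;w]^{1/2}\text{ for all }w\}.$$
We call $F$ *continuously twice epi-differentiable* if $F''[p,v;\cdot]$ exists on the whole graph of $\partial F$ and depends continuously on $(p,v)$ for epi-convergence.

The set $N^2[F;p,v]$ of *second-order normal vectors* is the second-order subdifferential of the indicator of $\operatorname{epi}F$ at $(p,F(p))$ relative to $(v,-1)$. Suppose that $F$ is continuous at $p$. By [11, Theorems 2.1 and 3.1], $N^2[F;p,v]$ exists if and only if $\partial^2F[p,v]$ does, and
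$$\partial^2F[p,v]=\{z:(z,0)\in N^2[F;p,v]\}.\tag{1.1}$$

**Definition 1.2.** A *lifting* of $f$ with $m$ *hidden variables* is a function $F\in\Gamma_0(\mathbb R^n\times\mathbb R^m)$ such that
$$f(x)=\min_{u\in\mathbb R^m}F(x,u)\quad\text{for all }x,$$
the minimum being attained. Its *contact set* is the closed set $M:=\{(x,u):F(x,u)=f(x)\}$.

We write $p=(x,u)$ for points and $w=(h,k)$ for directions. For $p\in M$, one has $y\in\partial f(x)$ if and only if $(y,0)\in\partial F(p)$. The candidate for $\partial^2f[x,y]$ suggested by (1.1) is the *cut*
$$\Sigma[p,y]:=\{z\in\mathbb R^n:(z,0)\in\partial^2F[p,(y,0)]\}.$$
If $F$ is continuous at $p$, this is the set of $z$ with $(z,0,0)\in N^2[F;p,(y,0)]$. For $m=0$, Seeger's formula says that this section of $N^2$ is always the right one.

Section 2 shows that, for $m\ge1$, the cut can be wrong in at most $m-1$ dimensions at almost every point. Section 3 constructs liftings which attain the bound. Section 4 counts the hidden variables needed to smooth a strongly convex function.

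We shall use the Moreau envelope
$$e_\lambda F(a):=\min_p\{F(p)+|p-a|^2/(2\lambda)\}.$$
The minimiser $J(a)=(I+\lambda\partial F)^{-1}(a)$ is nonexpansive in $a$, and $\nabla e_\lambda F=(I-J)/\lambda$. Expanding the square gives
$$e_\lambda\big(\tfrac12\delta_t^2F[p,v;\cdot]\big)=\tfrac12\delta_t^2(e_\lambda F)[p+\lambda v,v;\cdot].$$
The nonnegative members of $\Gamma_0$ which vanish at the origin form a compact set for epi-convergence. On this set $e_\lambda$ is injective and turns epi-convergence into pointwise convergence [9, Chapter 7]. Hence, if $e_\lambda F$ is of class $C^2$, then $F$ is continuously twice epi-differentiable and
$$e_\lambda\big(\tfrac12F''[p,v;\cdot]\big)(w)=\tfrac12\langle\nabla^2e_\lambda F(p+\lambda v)w,w\rangle.\tag{1.2}$$
Convex functions of class $C^2$ are also continuously twice epi-differentiable. For the theorems of Alexandrov and Rademacher, and for the area formula, see [3].

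## 2. On the Curvature Which Survives a Lifting

Projection is known to damage second-order regularity. Kiselman [4] showed that the shadow of a $C^\infty$ convex body need not be $C^2$, and Sedykh [10] that it need not be twice differentiable. Ancona [1] studied minima of smooth, possibly nonconvex, functions, notably over one variable, and obtained an expression for their Hessians. We claim no novelty for smooth $F$ with $m=1$. Exact calculus rules for second-order epi-derivatives, such as those of [6], rest on additional hypotheses like parabolic regularity. The next result assumes only that the epi-derivative exists at the point considered.

**Theorem 2.1.** *Let $F$ be a lifting of $f$ with $m$ hidden variables. For almost every $x$, the function $f$ has a second-order Taylor expansion at $x$, and the following holds with $y=\nabla f(x)$.*

*Let $p=(x,u)$ be any point of $M$ at which $q:=F''[p,(y,0);\cdot]$ exists, and put*
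$$\kappa:=\dim\{k:q(0,k)=q(0,-k)=0\}\le m.$$
*Then there is a subspace $V\subset\mathbb R^n$ of codimension at most $\max\{\kappa-1,0\}$ such that*
$$f''[x,y;h]=\min_k q(h,k)\quad\text{for all }h\in V.\tag{2.1}$$
*Moreover, $\partial^2f[x,y]\subset\Sigma[p,y]$, and these sets have the same orthogonal projection on $V$. In particular, they coincide if $\kappa\le1$.*

For $F$ of class $C^2$, the number $\kappa$ is the corank of $\nabla^2_{uu}F(p)$. The theorem then says that the generalised Schur complement of $\nabla^2F(p)$ exceeds $\nabla^2f(x)$ by a matrix of rank at most $\max\{\kappa-1,0\}$.

The proof rests on two lemmas which do not involve convexity. Let $\rho:\mathbb R^d\to[0,+\infty]$, and let $D$ be the set of zeros $p$ of $\rho$ at which $t^{-1}\rho(p+t\,\cdot)$ has an epigraphical limit $\rho_p$. This limit is positively homogeneous and vanishes at the origin. Therefore
$$L_p:=\{w:\rho_p(\cdot+w)=\rho_p\}$$
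is a linear subspace on which $\rho_p$ vanishes. Sorting points by the translation symmetries of their tangent objects is an idea from geometric measure theory; see [12].

**Lemma 2.1.** *Let $K\subset\mathbb R^d$ be a closed cone. The set $\{p\in D:L_p\cap K=\{0\}\}$ is a countable union of sets $P$ such that $p'-p\notin K$ for all distinct $p,p'\in P$.*

PROOF: For $\zeta\in\mathbb R^{d+1}$ put
$$d_{p,t}(\zeta):=t^{-1}\operatorname{dist}((p,0)+t\zeta,\operatorname{epi}\rho),\qquad d_p(\zeta):=\operatorname{dist}(\zeta,\operatorname{epi}\rho_p).$$
Epi-convergence means that $d_{p,t}\to d_p$ uniformly on bounded sets [9, Chapters 4 and 7].

If $L_p\cap K=\{0\}$, there is an integer $i$ such that
$$\max_{|\zeta|\le i}|d_p(\zeta+(e,0))-d_p(\zeta)|>3/i\quad\text{for all unit vectors }e\in K.\tag{2.2}$$
Otherwise compactness gives a unit vector $e\in K$ such that translation by $(e,0)$ preserves $d_p$. It then preserves the closed set $\operatorname{epi}\rho_p$, so $e\in L_p$, which is impossible. There is also an integer $j$ such that $|d_{p,t}-d_p|\le1/i$ on the ball of radius $i+1$ whenever $t\le1/j$.

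Group the points according to $(i,j)$. The space of continuous functions on a closed ball is separable. We can therefore split each group into countably many sets $P$ of diameter at most $1/j$, such that $|d_p-d_{p'}|\le1/i$ on the ball of radius $i$ for all $p,p'\in P$.

Let $p$ and $p'=p+te$ belong to $P$, with $t>0$ and $|e|=1$. Since $d_{p',t}(\zeta)=d_{p,t}(\zeta+(e,0))$, the triangle inequality bounds the left side of (2.2) by $3/i$. Hence $e\notin K$. ∎

**Lemma 2.2.** *Let $d=n+m$ and $\pi(x,u):=x$, and put*
$$S:=\{p\in D:\dim L_p\le n,\ \pi(L_p)\ne\mathbb R^n\}.$$
*Then $\pi(S)$ is Lebesgue null.*

PROOF: For $p\in S$, some projection $\pi'$ onto $n$ of the $d$ coordinates is injective on $L_p$. Thus, for some integer $i$, the cone $\{w:|w|\ge i|\pi'w|\}$ meets $L_p$ only at the origin. By Lemma 2.1, $S$ is a countable union of sets on each of which some $\pi'$ has a Lipschitz inverse. Extending these inverses, we cover $S$ by the ranges of countably many Lipschitz maps $\Psi:\mathbb R^n\to\mathbb R^d$. Fix one of them.

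Consider the cones $K$ generated by closed rational balls which do not contain the origin, and all the sets $P$ which Lemma 2.1 provides for them. There are countably many. Discard the points of $\mathbb R^n$ at which $\Psi$ is not differentiable. For each $P$, discard also the points of $\overline{\Psi^{-1}(P)}$ which are not density points of that set. Only a null set has been removed.

Let $a$ be a remaining point with $p:=\Psi(a)\in S$. We claim that the range of $D\Psi(a)$ lies in $L_p$. Suppose that $D\Psi(a)\xi\notin L_p$. One of our cones $K$ contains this vector in its interior and meets $L_p$ only at the origin. So $p$ belongs to one of the corresponding sets $P$. By density, there are $t_i\to0^+$ and $\xi_i\to\xi$ with $\Psi(a+t_i\xi_i)\in P$. For large $i$, the vector $\Psi(a+t_i\xi_i)-p$ is a nonzero element of $K$, a contradiction.

Since $\pi(L_p)\neq\mathbb R^n$, the Jacobian of $\pi\circ\Psi$ vanishes at $a$. By the area formula, $\pi\circ\Psi$ maps $\Psi^{-1}(S)$ to a null set. ∎

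PROOF OF THEOREM 2.1: Take $\rho(x,u):=\{2F(x,u)-2f(x)\}^{1/2}$. For $p\in M$ and $y\in\partial f(x)$,
$$\delta_t^2F[p,(y,0);w]-\delta_t^2f[x,y;h]=t^{-2}\rho(p+tw)^2\ge0.\tag{2.3}$$
If $f$ has a second-order expansion at $x$, then $\delta_t^2f[x,y;\cdot]$ converges locally uniformly. If $q$ also exists, it follows that $p\in D$ and
$$q(h,k)=\langle\nabla^2f(x)h,h\rangle+\rho_p(h,k)^2.\tag{2.4}$$

By Alexandrov's theorem and Lemma 2.2, almost every $x$ admits such an expansion and lies outside $\pi(S)$. For such an $x$, put $V:=\pi(L_p)$. Either $V=\mathbb R^n$ or $\dim L_p\ge n+1$. By (2.4), the kernel of $\pi$ on $L_p$ has dimension at most $\kappa$. In the second case, therefore, $\dim V\ge n+1-\kappa$.

As $\rho_p$ vanishes on $L_p$, (2.4) gives (2.1). It also gives $\partial^2f[x,y]\subset\Sigma[p,y]$. Finally, (2.1) shows that $\langle z,h\rangle\le f''[x,y;h]^{1/2}$ for $z\in\Sigma[p,y]$ and $h\in V$. The right side is the support function of the compact convex set $\partial^2f[x,y]$, so the two projections on $V$ agree. ∎

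The exceptional null set is needed even for $m=1$.

**Example 2.1.** Let $F$ be the conjugate of the finite convex function
$$H(y,v):=\tfrac12y^2+(|y|^{3/2}-v)_+^{4/3},\qquad (y,v)\in\mathbb R^2.$$
Since $H(y,0)=\frac32y^2$, Fenchel duality shows that $F$ is a lifting of $f(x)=x^2/6$. The quotients
$$\delta_t^2H[0,0;(z,b)]=z^2+2(|z|^{3/2}-t^{-1/2}b)_+^{4/3}$$
epi-converge to $z^2$ for $b\ge0$ and to $+\infty$ for $b<0$. By [8, Theorem 2.4], $\frac12F''[0,0;\cdot]$ exists and is the conjugate of half this limit. Thus $F''[0,0;(h,k)]$ equals $h^2$ for $k\le0$ and $+\infty$ otherwise. The cut at the origin is $[-1,1]$, whereas $\partial^2f[0,0]=[-1/\sqrt3,1/\sqrt3]$.

## 3. On Liftings Which Hide Curvature

Theorem 2.1 leaves open the possibility that $n+1$ hidden variables remove all second-order information. We now show that they can. The mechanism goes back to Whitney's function which is not constant on an arc of critical points [13]. To work with only $n+1$ variables we use the corrugations of Nash [7] and Kuiper [5]. Related snowflake embeddings in codimension one were built by David and Toro [2]. The additional task here is to make such a rough map the minimiser of a jointly convex function with controlled second derivatives.

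**Theorem 3.1.** *There is a continuous map $\gamma:\mathbb R^n\to\mathbb R^{n+1}$ with the following property. Every strongly convex $f:\mathbb R^n\to\mathbb R$ has a finite lifting $F$ with $n+1$ hidden variables such that:*

(a) *the contact set is the graph $G$ of $\gamma$;*

(b) *$e_\lambda F$ is of class $C^2$ for every $\lambda>0$, so $F$ is continuously twice epi-differentiable;*

(c) *for all $p=(x,\gamma(x))$ and $y\in\partial f(x)$,*
$$F''[p,(y,0);(h,k)]=\begin{cases}0&\text{if }h=0,\\+\infty&\text{otherwise,}\end{cases}\qquad\text{and hence}\quad\Sigma[p,y]=\mathbb R^n.$$

We first construct the map $\gamma$, and then a function which vanishes exactly on its graph.

**Lemma 3.1.** *Let $N\ge1$. There are $C^\infty$ maps $\gamma_j:\mathbb R^n\to\mathbb R^{n+1}$ and numbers $\varepsilon_j>0$, $j\ge0$, such that $\gamma_0$ is linear and, with $\phi_j:=\gamma_{j+1}-\gamma_j$, one has everywhere*
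$$|D\gamma_j(x)h|^2\ge\Big(1+\frac j{2n}\Big)|h|^2,\tag{3.1}$$
$$|\phi_j|\le2\varepsilon_j/N,\qquad\|D\phi_j\|\le2,\qquad\|D^2\phi_j\|\le2N/\varepsilon_j,\tag{3.2}$$
$$\varepsilon_j\|D^2\gamma_j\|\le1,\qquad\varepsilon_{j+1}\le\varepsilon_j/8.\tag{3.3}$$

PROOF: Start with $\gamma_0(x):=(2x,0)$. Suppose that $\gamma_j$ satisfies (3.1) and that $L:=D\gamma_j$ is $2\pi\mathbb Z^n$-periodic. Choose $i\in\{1,\dots,n\}$ congruent to $j+1$ modulo $n$. Let $\nu(x)$ be the positively oriented unit normal to the range of $L(x)$, and put $\tau:=L(L^TL)^{-1}e_i$. These fields are smooth and periodic, and they satisfy
$$\langle Lh,\tau\rangle=h_i,\qquad\langle\tau,\nu\rangle=0,\qquad|\tau|\le1.$$

For a large integer $\omega$, set $\varepsilon_j:=N/\omega$ and
$$\phi_j(x):=\omega^{-1}\big\{\sin(\omega x_i)\,\nu(x)-\tfrac18\sin(2\omega x_i)\,\tau(x)\big\}.$$
Uniformly in $x$,
$$D\phi_j(x)h=h_i\big\{\cos(\omega x_i)\,\nu-\tfrac14\cos(2\omega x_i)\,\tau\big\}+O(|h|/\omega).$$
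Likewise $\|D^2\phi_j\|\le\sqrt{5/4}\,\omega+O(1)$. So (3.2) holds for large $\omega$, and $\varepsilon_j$ can be made as small as (3.3) requires.

Since $\cos^2\theta-\frac12\cos2\theta=\frac12$, for large $\omega$ we also get
$$|D\gamma_{j+1}h|^2\ge|D\gamma_jh|^2+\tfrac12h_i^2-2^{-j-1}|h|^2.$$
Adding the inequalities obtained so far gives
$$|D\gamma_{j+1}h|^2\ge\big(3+\tfrac12\lfloor(j+1)/n\rfloor\big)|h|^2.$$
This implies (3.1) for $j+1$. The derivative $D\gamma_{j+1}$ is again periodic. ∎

**Lemma 3.2.** *There are a continuous map $\gamma:\mathbb R^n\to\mathbb R^{n+1}$ with graph $G$, a continuous function $R\ge0$ on $\mathbb R^{2n+1}$, and quadratic forms $B_p$, $p\notin G$, with the following properties.*

(i) *$R$ vanishes exactly on $G$ and is $C^\infty$ off $G$. For each $x$, one has $R(x,\gamma(x)+k)=o(|k|)$.*

(ii) *Off $G$, the forms $B_p$ are locally uniformly positive definite, and*
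$$B_p(w)-2|h|^2\le\langle\nabla^2R(p)w,w\rangle\le3B_p(w).$$

(iii) *If $p_i\notin G$ converges to a point of $G$, then $B_{p_i}(0,k)\to0$ for each $k$, and $B_{p_i}(w_i)\to+\infty$ whenever $w_i\to(h,k)$ with $h\ne0$.*

PROOF: Fix a smooth $\chi:\mathbb R^{n+1}\to[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Apply Lemma 3.1, and put $c_j:=c\,(j+N)^{-1/2}$. The constants $N\ge16$ and $c>0$ will be chosen below. Write
$$b_j(x,u):=u-\gamma_j(x),\qquad T_j:=\{|b_j|\le\varepsilon_j\},\qquad\chi_j:=\chi(b_j/\varepsilon_j).$$
By (3.2) and (3.3), $|b_j|\le\varepsilon_j/4$ on $T_{j+1}$. Hence $T_{j+1}\subset\operatorname{int}T_j$, and $\chi_j=1$ near $T_{j+1}$. The maps $\gamma_j$ converge uniformly to a map $\gamma$ whose graph is $G=\bigcap_jT_j$.

Define $R:=c_0|b_0|^2$ outside $T_0$, put $R:=0$ on $G$, and set
$$R:=(1-\chi_j)\,c_j|b_j|^2+\chi_j\,c_{j+1}|b_{j+1}|^2\quad\text{on }T_j\setminus T_{j+1}.$$
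Near the boundary of $T_j$, both applicable formulae give $c_j|b_j|^2$. Thus $R$ is smooth off $G$. It is positive there, because on $T_j\setminus T_{j+1}$ one has $b_{j+1}\ne0$, and $b_j\ne0$ wherever $\chi_j=0$. It is continuous on $G$, because $R=O(\varepsilon_j^2)$ on $T_j$.

On $T_j\setminus T_{j+1}$ use the coordinates $(x,b)$ with $b=b_j$. Put $\theta:=c_{j+1}/c_j\in[1-1/N,1]$. Then $R=c_j(|b|^2+\Theta)$, where
$$\Theta(x,b)=\chi(b/\varepsilon_j)\big\{(\theta-1)|b|^2-2\theta\langle b,\phi_j(x)\rangle+\theta|\phi_j(x)|^2\big\}.$$
From (3.2) and $|b|\le\varepsilon_j$ we obtain
$$|\Theta_b|\le C\varepsilon_j,\qquad\|\Theta_{bb}\|\le C/N,\qquad\|\Theta_{xb}\|\le C,\qquad\|\Theta_{xx}\|\le CN,$$
where $C$ depends only on $\chi$. The first bound shows that $\nabla_uR$ tends to zero on approaching $G$. Integration along the segment from $\gamma(x)$ to $\gamma(x)+k$ completes the proof of (i).

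Now fix $N\ge\max\{16,2C\}$. With $l:=k-D\gamma_j(x)h$, the chain rule gives
$$c_j^{-1}\langle\nabla^2R\,w,w\rangle=2|l|^2+\Theta_{bb}(l,l)+2\Theta_{xb}(h,l)+\Theta_{xx}(h,h)-\langle2b+\Theta_b,D^2\gamma_j(h,h)\rangle.$$
By (3.3), the right side differs from $2|l|^2$ by at most
$$\tfrac12|l|^2+2C|h||l|+(CN+C+2)|h|^2\le|l|^2+C_1|h|^2,$$
where $C_1:=2C^2+CN+C+2$. Take $c:=1/C_1$. Then the inequalities in (ii) hold with
$$B_p(h,k):=c_j|k-D\gamma_j(x)h|^2+|h|^2.$$
Outside $T_0$ they hold with $j=0$, since $\gamma_0$ is linear. The index $j$ is locally bounded off $G$, which gives the local uniform positivity.

Finally, $j\to\infty$ when $p$ approaches a point of $G$. Since $c_j\to0$ and $jc_j\to\infty$, property (iii) follows from (3.1). ∎

PROOF OF THEOREM 3.1: After multiplying $f$ by a positive constant, we may assume that $g:=f-|\cdot|^2$ is convex.

*Definition of $F$.* Let $\eta$ be an even smooth probability density supported in the unit ball of $\mathbb R^n$, and put
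$$\bar g(x,s):=\int g(x+s\xi)\eta(\xi)\,d\xi.$$
This function is jointly convex and is smooth for $s>0$. By Jensen's inequality, $\bar g(x,s)\ge\bar g(x,0)=g(x)$. There is a locally bounded function $\Lambda\ge1$ such that
$$|\bar g_s(x,s)|\le\Lambda(x),\qquad\bar g_{ss}(x,s)\le\Lambda(x)/s\qquad(0<s\le1).$$
Indeed, $\nabla g$ is locally bounded and
$$\bar g_s(x,s)=\int\langle\nabla g(x+\zeta),\zeta/s\rangle\,\eta(\zeta/s)\,s^{-n}d\zeta.$$
This gives the first bound, and differentiating the kernel gives the second.

For $p\notin G$, let $\mu(p)$ be the least eigenvalue of $B_p$. Choose a smooth $\sigma\ge0$ on $\mathbb R^{2n+1}$, with zero set $G$, such that
$$\max\{\sigma,\ |\nabla\sigma|,\ \|\nabla^2\sigma\|\}\le\min\{1,\ \mu(p)/(8\Lambda(x))\}\quad\text{off }G.$$
To obtain it, take a locally finite smooth partition of unity with compact supports in the complement of $G$, and add its members with sufficiently small positive coefficients. Note that $\nabla\sigma=0$ on $G$, and that $\Lambda\|\nabla^2(\sigma^2)\|\le\mu/2$ off $G$. Define
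$$F(x,u):=\bar g\big(x,\sigma(x,u)^2\big)+|x|^2+R(x,u).$$
This function is continuous, and $F(x,u)\ge f(x)$ with equality exactly on $G$.

*Convexity.* Off $G$, the Hessian of the first term of $F$ is the sum of a positive semidefinite form and $\bar g_s\nabla^2(\sigma^2)$. In a direction $(0,k)$, the semidefinite form equals $4\sigma^2\bar g_{ss}\langle\nabla_u\sigma,k\rangle^2$. Lemma 3.2(ii) therefore yields
$$\begin{aligned}\langle\nabla^2F(p)w,w\rangle&\ge\tfrac12B_p(w),\\ \langle\nabla^2_{uu}F(p)k,k\rangle&\le4\Lambda(x)|\nabla\sigma(p)|^2|k|^2+\tfrac72B_p(0,k).\end{aligned}\tag{3.4}$$
So $F$ is locally convex off $G$. At a point of $G$, an affine support of $f$ is an affine support of $F$.

A continuous function with a local affine support at every point is convex. Indeed, suppose that it exceeds one of its chords, and consider the first point of the segment at which the excess is largest. The local support there must be parallel to the chord. The excess is then also largest slightly earlier, which is absurd. Thus $F$ is a lifting of $f$, and (a) holds.

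By Lemma 3.2(i) and the bound on $\bar g_s$, one has $F(x,\gamma(x)+k)=f(x)+o(|k|)$. Consequently
$$\partial F(x,\gamma(x))=\partial f(x)\times\{0\}.\tag{3.5}$$

*Second-order behaviour.* Fix $\lambda>0$ and let $J=(I+\lambda\partial F)^{-1}$. By (3.5), the set $J^{-1}(G)$ is the graph of the continuous map $\gamma\circ(I+\lambda\partial f)^{-1}$. It is therefore closed and Lebesgue null. Off this set $J$ is smooth, and
$$DJ(a)=\big(I+\lambda\nabla^2F(J(a))\big)^{-1}.$$

Let $a_i\notin J^{-1}(G)$ converge to a point of $J^{-1}(G)$, and fix $w=(h,k)$. The vector $w_i:=DJ(a_i)w$ minimises
$$w'\mapsto\lambda\langle\nabla^2F(J(a_i))w',w'\rangle+|w'-w|^2.$$
Testing with $w'=(0,k)$, we see from (3.4) and Lemma 3.2(iii) that the minimum is at most $|h|^2+o(1)$. Hence $(w_i)$ is bounded. By the lower bound in (3.4), each of its cluster points has the form $(0,k')$, and then $|h|^2+|k'-k|^2\le|h|^2$. So $w_i\to(0,k)$.

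We have shown that $DJ$ extends continuously to $J^{-1}(G)$ with the value $\operatorname{diag}(0,I)$. A Lipschitz map whose derivative agrees almost everywhere with a continuous field is of class $C^1$. Thus $e_\lambda F$ is of class $C^2$, and
$$\nabla^2e_\lambda F=\operatorname{diag}(\lambda^{-1}I,0)\quad\text{on }J^{-1}(G).\tag{3.6}$$
This proves (b). Since $|h|^2/(2\lambda)$ is the Moreau envelope of the indicator of $\{h=0\}$, assertion (c) follows from (1.2). ∎

When $f$ has a Lipschitz gradient, the lifted epigraph can be given a $C^2$ boundary.

**Corollary 3.1.** *Let $f$ be strongly convex with an $L$-Lipschitz gradient, and let $A>L$. Then $f$ has a lifting of class $C^2$ with $n+1$ hidden variables, whose Hessian equals $\operatorname{diag}(AI,0)$ on the whole contact set.*

PROOF: Put $\lambda:=1/A$. The function $f^*-\frac\lambda2|\cdot|^2$ is strongly convex and has a Lipschitz gradient. Its conjugate $\tilde f$ is therefore finite and strongly convex, and $e_\lambda\tilde f=f$.

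Let $\tilde F$ be the lifting of $\tilde f$ given by Theorem 3.1. Then $\min_ue_\lambda\tilde F(x,u)=e_\lambda\tilde f(x)$, and the minimum is attained only at $u=\gamma((I+\lambda\partial\tilde f)^{-1}x)$. By (3.6), $e_\lambda\tilde F$ is the required lifting. ∎

**Corollary 3.2.** *Let $2\le m\le n+1$. The function $f=\frac12|\cdot|^2$ has a lifting of class $C^2$ with $m$ hidden variables such that, at every contact point, the directions satisfying the equality in (2.1) form a subspace of codimension exactly $m-1$.*

PROOF: Split $x=(x',x'')\in\mathbb R^{m-1}\times\mathbb R^{n-m+1}$. Lift $\frac12|x'|^2$ by Corollary 3.1 with $A=2$, and add $\frac12|x''|^2$. On the contact set one has $q(h,k)=2|h'|^2+|h''|^2$. This equals $|h|^2$ exactly when $h'=0$. ∎

## 4. On the Least Number of Hidden Variables

A function might still have a smooth lifting with fewer variables than our construction uses. The next theorem rules this out in general, and shows that each number from $2$ to $n+1$ occurs as a minimum.

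Fix a Borel set $E\subset\mathbb R$ such that both $E$ and its complement meet every open interval in positive measure. Let $\varphi$ be a second primitive of $1+\mathbf 1_E$. For $1\le r\le n$, put
$$f_r(x):=\sum_{i\le r}\varphi(x_i)+\frac12\sum_{i>r}x_i^2.$$
This function is strongly convex and has a Lipschitz gradient.

**Theorem 4.1.** *The function $f_r$ has a lifting of class $C^2$ with $r+1$ hidden variables. It has no continuously twice epi-differentiable lifting with fewer.*

*In particular, $n+1$ is the least $m$ such that every strongly convex function on $\mathbb R^n$ with Lipschitz gradient has a $C^2$ lifting with $m$ hidden variables.*

PROOF: For existence, apply Corollary 3.1 in the first $r$ variables and add the remaining squares.

Now let $F$ be a continuously twice epi-differentiable lifting with $m$ hidden variables. The contact set is a countable union of compact sets and projects onto $\mathbb R^n$. By Baire's theorem, it has a compact subset $M_0$ whose projection contains an open ball $U$. Put
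$$Q(h):=|h|^2+\sum_{i\le r}h_i^2,$$
$$M_1:=\{p\in M_0:F''[p,(\nabla f_r(x),0);(h,k)]\ge Q(h)\text{ for all }(h,k)\}.$$
The defining inequality passes to epigraphical limits, so $M_1$ is compact.

The points at which $f_r$ has a second-order expansion with Hessian form $Q$ are dense in $U$. By (2.4), they belong to $\pi(M_1)$. Since $\pi(M_1)$ is closed, it contains $U$.

On the other hand, $\nabla^2f_r=I$ on a subset of $U$ of positive measure. Choose $x$ in this subset for which Theorem 2.1 applies, and choose $u$ with $(x,u)\in M_1$. For $h\in V$, formula (2.1) gives $|h|^2\ge Q(h)$, that is, $h_1=\dots=h_r=0$. Hence $r\le\max\{m-1,0\}$, and so $m\ge r+1$.

The last assertion follows from the case $r=n$ and Corollary 3.1. ∎

**Remark 4.1.** Strong convexity cannot simply be omitted. Suppose that $F$ is a $C^2$ lifting of $f(x)=(x_+)^2$, and take contact points $p_0$ over $0$ and $p_1$ over $-1$. Then $F$ vanishes on $[p_1,p_0]$. Taylor's formula gives $f(t)\le F(p_0+t(p_0-p_1))=o(t^2)$, which is false. So this function has no $C^2$ lifting in any dimension.

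If the second-order epi-derivative is only required to exist, at most one variable can be saved.

**Theorem 4.2.** *There is a strongly convex function on $\mathbb R^n$, with Lipschitz gradient, for which every lifting that is twice epi-differentiable on the whole graph of its subdifferential has at least $n$ hidden variables.*

PROOF: For $j\ge1$, put $\ell_j:=2^{-j^3}$ and $\Delta_j(s):=\operatorname{dist}(s/\ell_j,\mathbb Z)$. Define
$$Z:=\{s:\Delta_j(s)\le8^{-j}\text{ for all }j\},\qquad W_j:=\{s:8^{-j}<\Delta_j(s)<2^{-j}\},\qquad W:=\bigcup_jW_j.$$
The set $Z$ contains every number in $[0,1]$ whose binary digits vanish in the positions $j^3+1,\dots,j^3+3j$ for all $j$. Choose the other digits independently and uniformly. The resulting measure gives mass at most $2^{-i+o(i)}$ to intervals of length $2^{-i}$. By the mass distribution principle, applied to the product measure, $Z^n$ has Hausdorff dimension $n$.

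Let $\psi$ be a second primitive of $1+\mathbf 1_W$, and put $f(x):=\sum_i\psi(x_i)$. We need two properties of $f$ at a point $x\in Z^n$.

First, let $t_j:=4^{-j}\ell_j$, $s\in Z$ and $C>0$. For large $j$, the set $W_j$ covers $[s-Ct_j,s+Ct_j]$ except for a length of at most $2^{1-j}t_j$. Hence
$$\delta_{t_j}^2f[x,\nabla f(x);h]\to2|h|^2\quad\text{locally uniformly in }h.\tag{4.1}$$

Second, let $s<s'$ belong to $Z$. If $s'-s<\ell_j/2$, then $[s,s']$ misses $W_j$. Otherwise $W_j$ occupies a proportion of at most $2^{2-j}$ of this interval. So the proportion occupied by $W$ tends to zero with $s'-s$. It follows that
$$f(\tilde x)-f(x)-\langle\nabla f(x),\tilde x-x\rangle=\big(\tfrac12+o(1)\big)|\tilde x-x|^2\quad\text{as }\tilde x\to x\text{ in }Z^n.\tag{4.2}$$

Let $F$ be a lifting as in the statement, and let $S$ be the part of its contact set lying over $Z^n$. Fix $p=(x,u)\in S$ and put $q:=F''[p,(\nabla f(x),0);\cdot]$. By (2.3) and (4.1), $q(h,k)\ge2|h|^2$.

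We claim that $|\tilde x-x|\le|\tilde u-u|$ for all $(\tilde x,\tilde u)\in S$ near $p$. Otherwise there are points $p_i=(x^i,u^i)\to p$ in $S$ with $s_i:=|x^i-x|>|u^i-u|$. Along a subsequence, $(p_i-p)/s_i\to(h,k)$ with $|h|=1$. Since $p_i$ is a contact point, (2.3) and (4.2) give $q(h,k)\le1$, a contradiction.

Group the points of $S$ by the size of the neighbourhood in this claim, and split each group into sets of smaller diameter. We obtain countably many sets on each of which $x$ is a Lipschitz function of $u\in\mathbb R^m$. Therefore $n=\dim_HZ^n\le m$. ∎

A similar count shows that more smoothness requires more variables. In particular, the liftings in Corollary 3.1 cannot in general be taken of class $C^{2,\alpha}$ with $\alpha>1/n$.

**Proposition 4.1.** *Let $0<\alpha\le1$. Every lifting of $f_n$ which is locally of class $C^{2,\alpha}$ has at least $(1+\alpha)n$ hidden variables.*

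PROOF: Take $U$ and $M_1$ from the proof of Theorem 4.1, with $r=n$. Let $X\subset U$ be the set where $\nabla f_n$ is differentiable with derivative $I$. It has positive measure.

Let $p=(x,u)\in M_1$ with $x\in X$. The matrix $H:=\nabla^2F(p)-\operatorname{diag}(I,0)$ satisfies $\langle Hw,w\rangle\ge|h|^2$. Its kernel thus lies in $\{h=0\}$, so $|h|\le C|Hw|$ for some $C$ and all $w$.

If $p+w$ is a contact point, then
$$\nabla F(p+w)-\nabla F(p)=(h+o(|h|),0).$$
Hence $Hw=o(|h|)+O(|w|^{1+\alpha})$, and so $|h|\le C_p|k|^{1+\alpha}$ for all such $w$ that are small enough. Splitting as in the preceding proof, and also according to $C_p$, we cover $X$ by countably many images of subsets of $\mathbb R^m$ under Hölder maps of exponent $1+\alpha$. Thus $n\le m/(1+\alpha)$. ∎

## 5. Conclusions

With one hidden variable, the cutting formula of [11] remains true at almost every point, whenever the cut is defined. Each further variable can spoil it in one more dimension, and no more. With $n+1$ variables, every finite strongly convex function has a lifting whose second-order normal sets at the minimisers do not reflect its curvature at all. The same number is necessary and sufficient for $C^2$ liftings of all strongly convex functions with Lipschitz gradient, and for continuously twice epi-differentiable liftings of all finite strongly convex functions.

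One count is not settled here. If the lifting need only be twice epi-differentiable everywhere, Theorems 3.1 and 4.2 show that the least number of hidden variables which serves for all finite strongly convex functions is $n$ or $n+1$. We do not know which.
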